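# In Dimension Two and Higher, Global Attractivity on a Larger Domain Implies Input-to-State Stability of Semilinear Heat Equations with Dirichlet Boundary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar equation $x_t=\Delta x+f(x)$ in space dimension $n\ge2$, where $f$ is an arbitrary locally Lipschitz function with $f(0)=0$. We show that if zero is globally attractive for the undisturbed Dirichlet problem on a bounded domain, then on every compactly contained subdomain the equation is input-to-state stable (ISS) in the sup-norm w.r.t. Dirichlet boundary disturbances. The gain is explicit up to a constant which depends only on the two domains. No growth, sign or monotonicity condition is imposed on $f$.

Consequently, on a strictly star-shaped domain, ISS in the sup-norm is equivalent to global attractivity without inputs for all values of the diffusion coefficient except at most one. For globally Lipschitz $f$ we obtain exponential ISS in all $L^p$-norms. Examples show that the exceptional value can occur and that the main theorem is false for $n=1$.

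## I. Introduction

Input-to-state stability (ISS) combines asymptotic stability of an undisturbed system with a bound on its response to disturbances [2]. For partial differential equations, disturbances in a Dirichlet boundary condition are among the hardest to handle, see [3], [4].

Mironchenko, Karafyllis and Krstic [1] approached this problem through monotonicity. They proved that a scalar nonlinear parabolic equation with Dirichlet inputs is ISS as soon as it is ISS w.r.t. *constant* inputs. For the linear equation $x_t=\Delta x+ax$ they went further and showed that it suffices to test the *zero* input. In the nonlinear case one is left with an unbounded family of stability problems, one for each constant. *We ask whether the zero input also decides ISS of nonlinear equations.* For ordinary differential equations it does not, as $\dot x=-\arctan x+u$ shows.

Later work has supplied sufficient conditions for ISS, by means of sup-norm Lyapunov functionals [5], maximum principles [6], De Giorgi iteration [7] and generalized Lyapunov functionals [8]. These results allow variable coefficients and other boundary conditions, but they need structural hypotheses on the reaction term, such as monotonicity in [7] or a sign condition in [8]. Closest to our question is [7]. There ISS is derived from zero-input stability together with a uniform continuity estimate w.r.t. the inputs, and this estimate is verified for monotone damping. The converse theorems of [9] characterize ISS by Lyapunov functions, but they do not derive it from properties of the undisturbed system.

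*We prove that for $x_t=\Delta x+f(x)$ in dimension $n\geq2$, global attractivity of zero on any domain containing $\overline G$ implies ISS in the sup-norm on $G$, whatever the locally Lipschitz function $f$ with $f(0)=0$ is.* The gain is
$$
\gamma(r)=C\Big(r^2+\max_{|s|\le r,\ 0\le\theta\le1}\ \int_s^{\theta s}f\Big)^{1/2},
$$
and $C$ does not depend on $f$.

The argument is organized as follows. In Section II we observe that attractivity excludes compactly supported stationary subsolutions, which we call barriers. Section III contains the main step: *for $n\ge 2$, the absence of barriers gives an a priori bound for all stationary subsolutions on a smaller set.* Here small rotations make a subsolution strict, and an energy comparison turns the strictness into a bound. In Section IV we deduce ISS, together with a regional version, an $L^p$-version under a one-sided growth condition, and the equivalence on star-shaped domains. Section V treats exponential ISS for globally Lipschitz $f$. Section VI shows that neither the larger domain, nor the condition $n\ge2$, nor the spatial homogeneity of the equation can be dropped.

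Several tools are classical. We use maxima over balls as in Caffarelli [11], sliding [12], monotone iteration [13], and the principle that an ordered family of solutions yields energy inequalities, see [14]. The nearest elliptic result known to us is Julin's Harnack inequality [10]. Its constant is also independent of the nonlinearity, but it concerns nonnegative nondecreasing absorption terms.

**Notation.** The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [1]. We write $x[t]=x(t,\cdot)$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a^+=a\vee0$. The norm of $L^p$ is $\|\cdot\|_p$, the Lebesgue measure of $O$ is $|O|$, and $B_r(z)$ is a closed ball. Matrices carry the Frobenius norm $\|\cdot\|$. Unless stated otherwise, differential inequalities for nonsmooth functions are meant in the viscosity sense [16]. Thus $\Delta v+f(v)\ge\delta|\nabla v|$ means that $\Delta\varphi(z)+f(v(z))\ge\delta|\nabla\varphi(z)|$ whenever $\varphi\in C^2$ touches $v$ from above at $z$.

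## II. Stability notions and barriers

Throughout, $f:\mathbb R\to\mathbb R$ is locally Lipschitz with $f(0)=0$, and $G,\Omega\subset\mathbb R^n$ are bounded open sets with Lipschitz boundary. By $\Sigma(G)$ we denote the system
$$
x_t=\Delta x+f(x)\ \text{ in }G,\qquad x=u\ \text{ on }\partial G,\qquad x[0]=x_0. \tag{1}
$$
The input $u$ is bounded and continuous on $\mathbb R_+\times\partial G$, with sup-norm $\|u\|$. The initial state $x_0\in C(\overline G)$ agrees with $u(0,\cdot)$ on $\partial G$. Solutions are classical in the interior and continuous up to the parabolic boundary. There is a unique maximal solution, it is global if it is bounded, and the comparison principle holds, see [18].

**Definition II.1.** $\Sigma(G)$ is *ISS in $L^p$* if all solutions are global and there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ such that all of them satisfy
$$
\|x[t]\|_p\le\beta(\|x_0\|_p,t)+\gamma(\|u\|),\qquad t\ge0. \tag{2}
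$$
It is *globally attractive at zero (0-GATT)* if every solution with $u=0$ is global and tends to zero uniformly on $G$.

No stability, and no uniformity w.r.t. $x_0$, is required for 0-GATT.

**Definition II.2.** A *positive barrier in $\Omega$* is a Lipschitz function $w:\mathbb R^n\to\mathbb R_+$, $w\not\equiv0$, with compact support in $\Omega$, which on $\{w>0\}$ is of class $C^2$ and satisfies $\Delta w+f(w)\ge0$. A *negative barrier* is a function $-w$, where $w$ is a positive barrier for the nonlinearity $s\mapsto-f(-s)$.

We put
$$
F(s)=\int_0^sf,\qquad W(s)=\max_{0\le\theta\le1}F(\theta s)-F(s),\qquad \Gamma(r)=\Big(r^2+\max_{|s|\le r}W(s)\Big)^{1/2}.
$$
Then $W$ is continuous and nonnegative, $W(0)=0$, and $\Gamma\in\mathcal K_\infty$. If $sf(s)\ge-\kappa s^2$ for all $s$, with $\kappa\ge0$, then $\Gamma(r)\le\sqrt{1+\kappa}\,r$.

**Proposition II.3.**

(i) The undisturbed solution of $\Sigma(\Omega)$ starting from a barrier in $\Omega$ does not tend to zero. In particular, if $\Sigma(\Omega)$ is 0-GATT, there are no barriers in $\Omega$.

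(ii) If $F(s)<0$ for all $s\ne0$, there are no barriers in any $\Omega$.

*Proof.* By symmetry it suffices to consider a positive barrier $w$.

(i) The solution is nonnegative. Comparison on the open set $\{w>0\}$ gives $x[t]\ge w$ as long as it exists.

(ii) This is a form of a classical condition, cf. [15]. Let $\vartheta(s)=\int_1^s(-2F)^{-1/2}$ for $s>0$. Then $\vartheta(0+)=-\infty$, and $\omega=\vartheta^{-1}$ solves $\omega''+f(\omega)=0$. The function $\vartheta(w(z))-z_1$ attains its maximum $\tau$ over $\{w>0\}$ on a nonempty compact set. At each point of this set, $\omega(z_1+\tau)$ touches $w$ from above. By the strong maximum principle the set is also open, which is impossible. ∎

## III. An a priori estimate for stationary subsolutions

**Theorem III.1.** Let $n\ge2$ and let $K\subset\Omega$ be compact. There is $C_0=C_0(K,\Omega)\ge1$ with the following property. Let $f$ have no positive barrier in $\Omega$, let $c\ge0$, and let $v:\mathbb R^n\to[c,\infty)$ be Lipschitz with
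$$
v=c\ \text{ outside }K,\qquad\Delta v+f(v)\ge0\ \text{ in }\{v>c\}.
$$
Then
$$
\max v\le C_0\Big(c^2+\max_{[0,c]}W\Big)^{1/2}\le C_0\Gamma(c). \tag{3}
$$

The proof occupies this section. We may assume that $M:=\max v>c$. Let $\rho=\operatorname{dist}(\cdot,K)$ and $K_r=\{\rho\le r\}$. Fix $\varepsilon>0$ and $L\ge\varepsilon$ with $K_{10\varepsilon}\subset\Omega\cap B_L(0)$. The letter $C$ denotes constants which depend only on $n,\varepsilon,L$.

We begin with a standard fact.

**Lemma III.2.** Let $q$ be locally Lipschitz and $k$ continuous on an open set, and let $\Delta q+k\ge\delta|\nabla q|$ there, with $\delta\ge0$. Then every Lipschitz $\zeta\ge0$ with compact support in this set satisfies
$$
\int(\nabla q\cdot\nabla\zeta-k\zeta)\le-\delta\int|\nabla q|\,\zeta .
$$

*Proof.* Let $q^\eta(z)=\max_y\big(q(y)-|y-z|^2/(2\eta)\big)$, where $y$ ranges over a compact neighborhood of $\operatorname{supp}\zeta$. Near $\operatorname{supp}\zeta$ and for small $\eta$, these functions are semiconvex and equi-Lipschitz, and they converge uniformly to $q$ as $\eta\to0$. A maximizer $y$ satisfies $|y-z|=O(\eta)$.

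By Alexandrov's theorem $q^\eta$ is twice differentiable at almost every $z$. At such a point, $\Delta q^\eta(z)+k(y)\ge\delta|\nabla q^\eta(z)|$, see [16, Appendix]. The distributional Laplacian of a semiconvex function dominates its pointwise Laplacian. Hence the claim holds for $q^\eta$ up to an error $o(1)$. Since $\nabla q^\eta\rightharpoonup\nabla q$ in $L^2$, weak lower semicontinuity of $\int|\nabla q^\eta|\zeta$ finishes the proof. ∎

The next lemma is the only place where $n\ge2$ is used.

**Lemma III.3.** Let $\delta=\varepsilon/(18L^2)$. There is a Lipschitz function $V:\mathbb R^n\to[c,M]$ with $\max V=M$ and $V=c$ outside $K_{2\varepsilon}$, such that
$$
\Delta V+f(V)\ge\delta|\nabla V|\quad\text{in }\{V>c\}. \tag{4}
$$

*Proof.* For a rigid motion $Py=Qy+h$ with $Q\in SO(n)$, let $N(P)=L^2\|Q-I\|^2+|h|^2$. Define
$$
V(z)=\max\{v(P^{-1}z):N(P)\le\varepsilon^2\}.
$$
These motions displace points of $K$ by at most $2\varepsilon$, so only (4) needs a proof.

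Let $\varphi$ touch $V$ from above at $z_0$, where $V(z_0)>c$. Choose $y_0\in K$ and $P_0y=Q_0y+h_0$ with $N(P_0)\le\varepsilon^2$, $P_0y_0=z_0$ and $v(y_0)=V(z_0)$. Then
$$
v(y)\le\varphi(Py)\quad\text{if }N(P)\le\varepsilon^2\text{ and }Py\text{ is close to }z_0. \tag{5}
$$
Let $p=\nabla\varphi(z_0)$. If $p=0$, it suffices to test $v$ with $\varphi\circ P_0$. Assume that $p\ne0$.

Every motion with $Py_0=z_0$ has $N(P)\ge\varepsilon^2$. Otherwise (5), applied to $P-tp$ with small $t>0$, would give $v(y_0)\le\varphi(z_0-tp)<v(y_0)$. For a skew-symmetric matrix $S$ put
$$
P_Sy=z_0+e^SQ_0(y-y_0).
$$
Then $S\mapsto N(P_S)$ attains its minimum $\varepsilon^2$ at $S=0$. With $y_1=Q_0y_0$, so that $|y_1|\le L$, we have
$$
N(P_S)=L^2\big(2n-2\operatorname{tr}(e^SQ_0)\big)+|h_0-(e^S-I)y_1|^2 .
$$
The first-order term vanishes, that is, $-L^2\operatorname{tr}(SQ_0)=h_0\cdot Sy_1$ for all $S$.

For $S_0=Q_0-Q_0^T$ we have $\operatorname{tr}(S_0Q_0)=-\|S_0\|^2/2$, and therefore $L\|S_0\|\le2|h_0|$. Moreover $S_0=(Q_0-I)(I+Q_0^T)$. As $\|Q_0-I\|\le1$, the inverse of $I+Q_0^T$ has operator norm at most one. Thus $\|Q_0-I\|\le\|S_0\|$, and
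$$
\varepsilon^2=N(P_0)\le5|h_0|^2. \tag{6}
$$

The second-order term of $N(P_S)$ is
$$
-L^2\operatorname{tr}(S^2Q_0)+|Sy_1|^2-h_0\cdot S^2y_1\le3L^2\|S\|^2 .
$$
Let $b=2L^2/|h_0|^2$ and $\tilde P_S=P_S-b\|S\|^2h_0$. For small $S$,
$$
N(\tilde P_S)\le\varepsilon^2+(3L^2-4L^2)\|S\|^2+O(\|S\|^3)\le\varepsilon^2 .
$$

We now let $S$ depend on $y$. Put $e=p/|p|$, $\xi=Q_0(y-y_0)$, $\xi'=\xi-(e\cdot\xi)e$, $\alpha=|h_0|/(8L^2)$ and
$$
S(y)=\alpha(\xi e^T-e\xi^T).
$$
Then $\|S(y)\|^2=2\alpha^2|\xi'|^2$ and $e\cdot S(y)\xi=-\alpha|\xi'|^2$. By (5), $\psi(y)=\varphi(\tilde P_{S(y)}y)$ touches $v$ from above at $y_0$. Its expansion is
$$
\psi(y)=\varphi(z_0+\xi)-\big(\alpha|p|+2b\alpha^2\,p\cdot h_0\big)|\xi'|^2+o(|\xi|^2).
$$
Since $2b\alpha^2|h_0|=\alpha/2$, we obtain
$$
0\le\Delta\psi(y_0)+f(v(y_0))\le\Delta\varphi(z_0)+f(V(z_0))-(n-1)\alpha|p|.
$$
By (6), $(n-1)\alpha\ge\delta$. ∎

For $\tau\ge0$ define
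$$
V_\tau(z)=\mu_z(\tau)=\max_{B_\tau(z)}V .
$$
This function is Lipschitz in $(\tau,z)$ and nondecreasing in $\tau$. As a maximum of translates of $V$, the function $V_\tau$ satisfies (4) in $\{V_\tau>c\}$. We write $\mu_z'$ for the right derivative. Since $V_{\tau+\eta}(z)=\max_{B_\eta(z)}V_\tau$, we have
$$
\mu_z'(\tau)=|\nabla V_\tau(z)|\quad\text{whenever }V_\tau\text{ is differentiable at }z. \tag{7}
$$
The following lemma is a variant of Hadamard's three-circles theorem.

**Lemma III.4.** Let $\mu=\mu_z$, $\varepsilon\le\theta\le\tau$ and $\mu(\theta)>c$. Then $\mu'$ exists on $[\theta,\infty)$, and
$$
\mu'(\tau)\ge\mu'(\theta)-C'(\tau-\theta), \tag{8}
$$
$$
F(\mu(\theta))-F(\mu(\tau))\le\tfrac12\mu'(\tau)^2+\frac{n-1}{\varepsilon}\int_\theta^\tau(\mu')^2 . \tag{9}
$$
Here $C'$ may depend on $f$ and $v$, but not on $z,\theta,\tau$.

*Proof.* We claim that $q(y)=\mu(|y|)$ satisfies $\Delta q+f(q)\ge0$ where $y\ne0$ and $q>c$. Let $\varphi$ touch $q$ from above at such a point $y_0$, and write $q(y_0)=V(z+y_1)$ with $|y_1|\le|y_0|$.

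If $|y_1|=|y_0|$, choose an orthogonal $Q$ with $Qy_0=y_1$. Then $\varphi$ touches $V(z+Q\,\cdot)$ from above at $y_0$, and (4) applies. If $|y_1|<|y_0|$, then $V$ has a local maximum at $z+y_1$, so $f(q(y_0))\ge0$. In this case also $q\ge q(y_0)$ near $y_0$, so $\Delta\varphi(y_0)\ge0$. This proves the claim.

By Lemma III.2, $\mu''\ge-k$ in distributions, where $k(\tau)=(n-1)\mu'(\tau)/\tau+f(\mu(\tau))$. This function is bounded on $[\varepsilon,\infty)$ uniformly in $z$. Hence $\mu$ is semiconvex and (8) holds. Since $\mu'$ is nonnegative and locally of bounded variation, the product rule gives $\big((\mu')^2/2\big)'\ge-k\mu'$ as measures. Integration yields (9). ∎

Next we use the absence of barriers. Fix a smooth open set $\Omega_0$ with $K_{10\varepsilon}\subset\Omega_0$ and $\overline{\Omega}_0\subset\Omega$. Let $\tilde f(s)=f(s)-k(s-M)^+$, where $k\ge0$ is so large that $\tilde f(M+1)\le0$. Let $\Lambda>0$ be a Lipschitz constant of $\tilde f$ on $[0,M+1]$.

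**Lemma III.5.** There are nonnegative functions $U^t\in C^2(\overline\Omega_0)$, $t\ge0$, with $\Delta U^t+\tilde f(U^t)\le0$, which are nonincreasing and uniformly Lipschitz in $t$, such that $U^0=M+1$ and $U^t\to0$ uniformly as $t\to\infty$.

*Proof.* The function $g(s)=\tilde f(s)+\Lambda s$ is nondecreasing on $[0,M+1]$. Starting from $U^0=M+1$, solve
$$
(\Lambda-\Delta)U^{j+1}=g(U^j)\ \text{ in }\Omega_0,\qquad U^{j+1}=0\ \text{ on }\partial\Omega_0 .
$$
The maximum principle gives $0\le U^{j+1}\le U^j$. By elliptic estimates [17], $U^j$ converges in $C^2(\overline\Omega_0)$ to a solution of $\Delta U+\tilde f(U)=0$ with zero boundary values. As $\tilde f\le f$, a nonzero limit would extend by zero to a barrier. Thus the limit is zero.

Interpolate linearly in $t$. For $t\in[j,j+1]$ we have $(\Lambda-\Delta)U^t\ge g(U^j)\ge g(U^t)$. ∎

We measure the size of a level $s\ge0$ by
$$
A(s)=s^2+W(s)+\int_0^s\sqrt W .
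$$

**Proposition III.6.** There is $C_1=C_1(n,\varepsilon,L)\ge1$ such that for every $s\in(c,M]$ there are $y_*\in\mathbb R^n$ and $s'>s$ with
$$
V(y_*)=s,\qquad\max_{B_\varepsilon(y_*)}V<s',\qquad A(s')\le C_1A(s).
$$

*Proof.* **Step 1: contact at level $s$.** The set $E=\{V_{2\varepsilon}\ge s\}\subset K_{4\varepsilon}$ is compact and nonempty. Let $t_*$ be the largest $t$ for which $U^t\ge V_{2\varepsilon}$ on $E$. Then $q=U^{t_*}-V_{2\varepsilon}$ has a nonempty compact set of zeros in $E$.

In the open set $\{V_{2\varepsilon}>s\}$ we have $q\ge0$ and, by Lemma III.2, $\Delta q\le\Lambda q$ weakly. If all these zeros were in this open set, they would form an open set by the strong maximum principle [17, Theorem 8.19]. That is impossible, so there is $z_*\in E$ with
$$
U^{t_*}(z_*)=V_{2\varepsilon}(z_*)=s .
$$

On $O=\{\rho<9\varepsilon\}$ define $Z^t(z)=\min_{B_\varepsilon(z)}U^t$. This function is Lipschitz in $(t,z)$ and satisfies $\Delta Z^t+\tilde f(Z^t)\le0$. If $V_\varepsilon(z)\ge s$, then $B_\varepsilon(z)\subset E$, and $U^{t_*}\ge V_{2\varepsilon}\ge V_\varepsilon(z)$ on this ball. Therefore
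$$
Z^{t_*}\ge V_\varepsilon\ \text{ on }\{V_\varepsilon\ge s\},\qquad Z^{t_*}\le s\ \text{ on }B:=B_\varepsilon(z_*). \tag{10}
$$

**Step 2: a cutoff function.** Let $\omega=0$ on $(-\infty,0]$. On $[0,\infty)$ let $\omega$ solve $\omega'=(W(\omega)+s^2/\varepsilon^2)^{1/2}$ until it reaches $s$, which takes time at most $\varepsilon$, and let $\omega=s$ afterwards. Put $\chi=\omega(8\varepsilon-\rho)$. Then $\chi=s$ on $K_{7\varepsilon}$ and $\chi=0$ outside $K_{8\varepsilon}$. We claim that
$$
\int_O\Big(\tfrac12|\nabla\chi|^2+W(\chi)\Big)\le CA(s). \tag{11}
$$

Let $h(r)=\omega'(8\varepsilon-r)^2$ and $H(r)=\int_r^\infty h$. The left side of (11) is at most $|O|W(s)+\frac32\int_Oh(\rho)$. The function $\rho(z)^2-|z|^2$ is concave, so $\Delta(\rho^2/2)\le n$ in distributions. We test this with $H(\rho)$ and use $|\nabla\rho|=1$ a.e. outside $K$:
$$
7\varepsilon\int_Oh(\rho)\le\int_O\rho\,h(\rho)\le n\int_OH(\rho)\le n|O|\int_0^s\big(W+s^2/\varepsilon^2\big)^{1/2}.
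$$
This proves (11).

**Step 3: energy comparison.** Let $J(a)=\int_O\big(\frac12|\nabla a|^2-F(a)\big)$. Any Lipschitz functions $a_1,a_2:O\to[0,M]$ satisfy
$$
J(a_2)-J(a_1)\le\int_O\Big(\nabla a_2\cdot\nabla(a_2-a_1)-f(a_2)(a_2-a_1)+\tfrac\Lambda2(a_2-a_1)^2\Big). \tag{12}
$$
Put $w=(V_{5\varepsilon}-s)^++\chi$. This function has compact support in $O$ and values in $[0,M]$. It satisfies $w\vee s=V_{5\varepsilon}\vee s$ and $w\wedge s=\chi$.

First apply (12) to $a_1=w\wedge Z^t$ and $a_2=w\wedge Z^{t+\eta}$. The function $\zeta=a_1-a_2\ge0$ has compact support in $O$ and is uniformly $O(\eta)$. Where $\zeta>0$, we have $a_2=Z^{t+\eta}<M$, and $\tilde f=f$ at these values. Lemma III.2, applied to $-Z^{t+\eta}$, gives $J(a_2)-J(a_1)\le O(\eta^2)$. We sum over a partition of $[0,t_*]$ and let $\eta\to0$. Since $w\wedge Z^0=w$,
$$
J(a)\le J(w),\qquad\text{where }a=w\wedge Z^{t_*}. \tag{13}
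$$

Next let $b_\tau=a\vee s\vee V_\tau$. By (10) we have $b_\varepsilon=a\vee s$, and $b_\tau=s\vee V_\tau$ on $B$. Also $b_{5\varepsilon}=w\vee s$. The function $\zeta=b_{\tau+\eta}-b_\tau\ge0$ is uniformly $O(\eta)$ and is supported in the compact set $\{V_{\tau+\eta}\ge s\}$. Where $\zeta>0$, we have $b_{\tau+\eta}=V_{\tau+\eta}$. Thus (12), (4) and Lemma III.2 give
$$
J(b_{\tau+\eta})-J(b_\tau)\le-\delta\int_B|\nabla V_{\tau+\eta}|\,\zeta+O(\eta^2).
$$
For $z\in B$ we have $\zeta(z)=\int_\tau^{\tau+\eta}\mu_z'\mathbf 1_{\{\mu_z>s\}}$. By (7) and (8), for almost every $z\in B$,
$$
|\nabla V_{\tau+\eta}(z)|\,\zeta(z)\ge\int_\tau^{\tau+\eta}(\mu_z')^2\mathbf 1_{\{\mu_z>s\}}-O(\eta^2),
$$
with an error that is uniform in $z$ and $\tau$. Summing over a partition of $[\varepsilon,5\varepsilon]$ and letting $\eta\to0$, we obtain
$$
\delta\int_BD(z)\,dz\le J(a\vee s)-J(w\vee s),\qquad D(z):=\int_\varepsilon^{5\varepsilon}(\mu_z')^2\mathbf 1_{\{\mu_z>s\}}\,d\tau. \tag{14}
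$$
All constants depending on $f$ or $v$ have disappeared in the limits (13) and (14).

We have $J(a)=J(a\vee s)+J(a\wedge s)-J(s)$, and likewise for $w$. By (13), the right side of (14) is therefore at most $J(\chi)-J(a\wedge s)$. Since $0\le a\wedge s\le\chi$, we have $F(a\wedge s)-F(\chi)\le W(\chi)$. So (11) gives $\delta\int_BD\le CA(s)$, and we can fix $z\in B$ with
$$
D:=D(z)\le CA(s). \tag{15}
$$

**Step 4: the next level.** Choose $y_*\in B_{2\varepsilon}(z_*)$ with $V(y_*)=s$, and write $\mu=\mu_z$. Then $\mu(\varepsilon)\le V_{2\varepsilon}(z_*)=s$ and $\max_{B_\varepsilon(y_*)}V\le\mu(4\varepsilon)$. It suffices to find $s'\ge\mu(4\varepsilon)$ with $A(s')\le CA(s)$. Indeed, $A$ is continuous and $A(s)>0$, so $s'$ can then be increased slightly.

If $\mu(4\varepsilon)=s$, take $s'=s$. Otherwise let $\tau_0\in[\varepsilon,4\varepsilon)$ be the largest number with $\mu(\tau_0)=s$, so that $D=\int_{\tau_0}^{5\varepsilon}(\mu')^2$. Let $\tau\in[\tau_0,5\varepsilon]$. On $[0,s]$ we have $F\le F(\mu(\tau_0))+W(s)$, and every level in $[s,\mu(\tau)]$ equals $\mu(\theta)$ for some $\theta\in[\tau_0,\tau]$. Hence (9) yields
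$$
W(\mu(\tau))\le W(s)+\tfrac12\mu'(\tau)^2+(n-1)D/\varepsilon .
$$
Pick $\tau_1\in(4\varepsilon,5\varepsilon)$ with $\mu'(\tau_1)^2\le D/\varepsilon$, and set $s'=\mu(\tau_1)$. Then $W(s')\le W(s)+CD$ and $(s'-s)^2\le4\varepsilon D$. Furthermore,
$$
\int_s^{s'}\sqrt W=\int_{\tau_0}^{\tau_1}\sqrt{W(\mu)}\,\mu'\le\frac12\int_{\tau_0}^{\tau_1}\big(W(\mu)+(\mu')^2\big)\le C\big(W(s)+D\big).
$$
Together with (15), this gives $A(s')\le CA(s)$. ∎

*Proof of Theorem III.1.* Take any $s_0>c$. As long as $s_j\le M$, Proposition III.6 provides a point $y_j\in K_{2\varepsilon}$ and a level $s_{j+1}>s_j$. For $i<j$ we have
$$
V(y_j)=s_j\ge s_{i+1}>\max_{B_\varepsilon(y_i)}V,
$$
so $|y_i-y_j|>\varepsilon$. The ball $B_L(0)$ contains at most $m=(1+2L/\varepsilon)^n$ such points. Thus $s_j>M$ for some $j\le m$, and
$$
M^2\le A(s_j)\le C_1^mA(s_0).
$$
Let $s_0\downarrow c$ and use $A(c)\le2\big(c^2+\max_{[0,c]}W\big)$. ∎

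## IV. Input-to-state stability of semilinear heat equations

We can now prove the main result.

**Theorem IV.1.** Let $n\ge2$ and $\overline G\subset\Omega$. There is $C=C(G,\Omega)\ge1$ such that the following holds for every locally Lipschitz $f$ with $f(0)=0$. If $\Sigma(\Omega)$ is 0-GATT, or more generally if there are no barriers in $\Omega$, then $\Sigma(G)$ is ISS in $L^\infty$ with the gain $\gamma=C\Gamma$. Moreover, all solutions satisfy
$$
\|x[t]\|_\infty\le\gamma\big(\|x_0\|_\infty\vee\|u\|\big),\qquad t\ge0. \tag{16}
$$

*Proof.* Fix a smooth open set $G_1$ with $\overline G\subset G_1$ and $\overline G_1\subset\Omega$, and let $C=C_0(\overline G_1,\Omega)$. We prove upper bounds for $x$. The lower bounds follow on passing to $-x$, which does not change $\Gamma$.

**Step 1: boundedness.** Let $c>\|x_0\|_\infty\vee\|u\|$, and let $T$ be smaller than the existence time. Define $v(z)=c\vee\max_{t\le T}x(t,z)$ on $G$, and $v=c$ elsewhere. The set where $t\le T$ and $x\ge c$ is a compact subset of $(0,T]\times G$. Hence $\nabla x$ is bounded on it, and $v$ is Lipschitz.

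Let $\varphi$ touch $v$ from above at $z$, with $v(z)=x(t,z)>c$. Then $t>0$, $x_t(t,z)\ge0$ and $\Delta\varphi(z)\ge\Delta x(t,z)$. It follows that $\Delta\varphi(z)+f(v(z))\ge0$. Theorem III.1 gives $v\le\gamma(c)$. This proves (16), and with it global existence.

**Step 2: ultimate bound.** Fix $0\le c\le r$ and $c'>c$. Put $R=\gamma(r)\vee c'$ and
$$
\hat f(s)=f(s)+k(c'-s)^+-k(s-R)^+,
$$
where $k\geq0$ is so large that $\hat f(c)\ge0\ge\hat f(R+1)$. Let $Y$ be the bounded solution of $Y_t=\Delta Y+\hat f(Y)$ in $G_1$ with initial value $R+1$ and boundary value $c$ for $t>0$. The constants $c$ and $R+1$ are a subsolution and a supersolution. Hence $Y$ decreases to an equilibrium $Y_\infty\in C^2(\overline G_1)$ with $Y_\infty\ge c$, and the convergence is uniform on $\overline G$, see [13].

Since $\hat f\le f$ on $[c',\infty)$, Theorem III.1 applies to $Y_\infty\vee c'$, extended by $c'$. It gives $Y_\infty\le\gamma(c')$.

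Every solution of (1) with $\|x_0\|_\infty\le r$ and $\|u\|\le c$ takes values in $(-\infty,R]$, where $f\le\hat f$. By comparison on $G$, it satisfies $x\le Y$. As $c'>c$ was arbitrary, for each $\eta>0$ there is $T=T(r,c,\eta)$ such that all these solutions satisfy
$$
\|x[t]\|_\infty\le\gamma(c)+\eta,\qquad t\ge T. \tag{17}
$$

**Step 3: the function $\beta$.** Let $b(r,t)$ be the supremum of $\big(\|x[t']\|_\infty-\gamma(\|u\|)\big)^+$ over all $t'\ge t$ and all solutions with $\|x_0\|_\infty\le r$. It is nondecreasing in $r$ and nonincreasing in $t$. By (16), inputs with $\|u\|\ge r$ contribute zero, and $b(r,t)\le\gamma(r)$.

Given $r,\eta>0$, choose $0=c_0<\dots<c_m=r$ with $\gamma(c_j)-\gamma(c_{j-1})\le\eta$. Applying (17) to each $c_j$ shows that $b(r,t)\le2\eta$ for large $t$. Therefore
$$
\beta(r,t)=re^{-t}+\int_1^2\!\!\int_0^1b\big(\sigma r,(t-\theta)^+\big)\,d\theta\,d\sigma
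$$
belongs to $\mathcal{KL}$ and dominates $b$. This is (2). ∎

**Remark IV.2.** The gain can be taken linear if $f(s_1)-f(s_2)\le\kappa(s_1-s_2)$ for some $\kappa\ge0$ and all $s_1>s_2$. Indeed, if $M=\max v>c$ in Theorem III.1, then $f(M)\ge0$. Hence $f\ge-\kappa M$ on $[0,M]$ and $W\le\kappa Mc$ on $[0,c]$. Now (3) gives $M\le C_0^2(1+\kappa)c$, and the proof above applies with this bound.

For star-shaped domains the larger domain can be eliminated from the statement. We call $G$ *strictly star-shaped* if $\overline G\subset\theta G$ for all $\theta>1$. Every bounded convex domain containing the origin has this property.

**Theorem IV.3.** Let $n\ge2$, let $G$ be strictly star-shaped, and let $\Sigma_\nu$, $\nu>0$, be the system (1) with $\nu\Delta$ in place of $\Delta$. For every locally Lipschitz $f$ with $f(0)=0$ there is $\nu_*\in[0,\infty]$ such that for $\nu\ne\nu_*$ the following are equivalent:

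(i) $\Sigma_\nu$ is ISS in $L^\infty$;

(ii) $\Sigma_\nu$ is 0-GATT;

(iii) $\nu>\nu_*$.

*Proof.* Let $\nu_*$ be the infimum of those $\nu$ for which (ii) holds, with $\inf\emptyset=\infty$. The implications (i) ⇒ (ii) ⇒ (iii) are immediate.

If $\nu>\nu_*$, then $\Sigma_{\nu'}$ is 0-GATT for some $\nu'<\nu$. Rescaling space turns $\Sigma_\nu$ into $\Sigma(G/\sqrt\nu)$ and $\Sigma_{\nu'}$ into $\Sigma(G/\sqrt{\nu'})$. The second domain contains the closure of the first, so Theorem IV.1 gives (i). ∎

The next corollary covers the other norms considered in [1].

**Corollary IV.4.** Under the assumptions of Theorem IV.1, suppose also that $sf(s)\le\kappa s^2$ for some $\kappa\ge0$ and all $s$. Then $\Sigma(G)$ is ISS in $L^p$ for every $p\in[1,\infty]$.

*Proof.* Extend $\psi=(|x_0|-\|u\|)^+$ by zero to a continuous function on $\mathbb R^n$. Let $e^{t\Delta}$ be the heat semigroup on $\mathbb R^n$. By comparison,
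$$
|x[t]|\le e^{\kappa t}\big(\|u\|+e^{t\Delta}\psi\big). \tag{18}
$$
Thus $\|x[t]\|_p\le e^\kappa\big(|G|^{1/p}\|u\|+\|x_0\|_p\big)$ for $t\le1$, and $\|x[1]\|_\infty\le e^\kappa(\|u\|+\|x_0\|_p)$. For $t\ge1$, Theorem IV.1 gives
$$
\|x[t]\|_p\le|G|^{1/p}\Big(\beta(2e^\kappa\|x_0\|_p,t-1)+\beta(2e^\kappa\|u\|,0)+\gamma(\|u\|)\Big).
$$
Together these bounds give an estimate of the form (2). ∎

Because $C$ is independent of $f$, the theorem also applies to equations with blow-up or several equilibria. It converts a radius of attraction into a bound on admissible disturbances.

**Corollary IV.5.** Let $n\ge2$ and $\overline G\subset\Omega$, and let $\gamma=C\Gamma$ be as in Theorem IV.1. Assume that all undisturbed solutions of $\Sigma(\Omega)$ with $\|x_0\|_\infty<R$ are global and tend to zero. If $\gamma(r)<R$, then the solutions of $\Sigma(G)$ with $\|x_0\|_\infty\vee\|u\|\le r$ are global and satisfy (2) with $p=\infty$, this $\gamma$ and some $\beta\in\mathcal{KL}$.

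*Proof.* Take $\gamma(r)<R_1<R_2<R$. Choose a locally Lipschitz $f_1$ such that $f_1=f$ on $[-R_1,R_1]$, $sf_1(s)\le sf(s)$ for $|s|\le R_2$, and $sf_1(s)<0$ for $|s|\ge R_2$.

A positive barrier $w$ for $f_1$ has $f_1(\max w)\ge0$. So $\max w<R_2$, and $w$ is a barrier for $f$, which contradicts Proposition II.3(i). Negative barriers are excluded in the same way.

Theorem IV.1 therefore applies to $f_1$, with the same gain on $[0,r]$. By (16), the solutions in question stay in $[-R_1,R_1]$, where $f_1=f$. ∎

## V. Exponential ISS for globally Lipschitz nonlinearities

For globally Lipschitz $f$ we recover the full conclusion of the linear result in [1], namely exponential ISS with a linear gain. We can also admit a bounded in-domain disturbance $d$.

**Theorem V.1.** Let $n\ge2$, $\overline G\subset\Omega$ and $\kappa>0$. There are $C,a>0$, depending only on $G,\Omega,\kappa$, with the following property. Let $f$ have Lipschitz constant $\kappa$ on $\mathbb R$, let $f(0)=0$, and let $\Sigma(\Omega)$ be 0-GATT. Then every classical solution of $x_t=\Delta x+f(x)+d$ in $G$, with $x=u$ on $\partial G$, satisfies
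$$
\|x[t]\|_p\le Ce^{-at}\|x_0\|_p+C\big(\|u\|+\|d\|_\infty\big),\qquad t\ge0,\quad p\in[1,\infty].
$$

*Proof.* Let $\mathcal F$ be the set of all $\kappa$-Lipschitz functions which vanish at zero and have no barriers in $\Omega$. It is invariant under $f\mapsto f_R:=f(R\,\cdot)/R$ for $R\ne0$. Its closure $\overline{\mathcal F}$ under locally uniform convergence is compact. Fix smooth open sets with $G\Subset G_1\Subset\Omega_1\Subset\Omega$.

**Step 1: no $f\in\overline{\mathcal F}$ has a barrier in $\Omega_1$.** Suppose that $f_j\in\mathcal F$, $f_j\to f$, and that $w$ is a positive barrier for $f$ in $\Omega_1$. Let $\Omega_2$ be a component of $\Omega_1$ on which $w\not\equiv0$. Put $g(s)=f(s)+(\kappa+1)s$, and let $w_1\in C^2(\overline\Omega_2)$ solve
$$
(\kappa+1-\Delta)w_1=g(w)\ \text{ in }\Omega_2,\qquad w_1=0\ \text{ on }\partial\Omega_2 .
$$
Since $g(w)\ge w$, we have $w_1>0$ in $\Omega_2$. The strong maximum principle on $\{w>0\}\cap\Omega_2$ then gives $w_1>w$. Consequently,
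$$
\Delta w_1+f(w_1)=g(w_1)-g(w)\ge w_1-w>0\quad\text{in }\Omega_2 .
$$
For each $c>0$ the set $\{w_1\ge c\}$ is compact in $\Omega_2$, so $\Delta w_1+f_j(w_1)\ge0$ on it for large $j$. We apply Theorem III.1 to $f_j$ and to $w_1\vee c$, extended by $c$. This gives
$$
\max w_1\le C_0(\overline\Omega_1,\Omega)\sqrt{1+\kappa}\;c .
$$
Letting $c\to0$ gives a contradiction. Negative barriers are excluded by symmetry.

**Step 2: a uniform decay time.** Fix a continuous $Y_0:G_1\to[0,1]$ with compact support and $Y_0=1$ on $G$. For $f\in\overline{\mathcal F}$ let $Y_f\ge0$ be the undisturbed solution of $\Sigma(G_1)$ starting from $Y_0$.

By Step 1 and Theorem IV.1, $Y_f[t]\to0$. By (16), $\|Y_f[t]\|_\infty\le C_2\|Y_f[t_0]\|_\infty$ for $t\ge t_0$, with $C_2$ independent of $f$. By Gronwall's inequality, $Y_f[t_0]$ depends continuously on $f$.

Hence the sets $\{f:\|Y_f[t_0]\|_\infty<1/(2C_2)\}$, $t_0>0$, form an open cover of $\overline{\mathcal F}$. A finite subcover yields $T>0$ with $Y_f[T]\le1/2$ for all $f\in\overline{\mathcal F}$.

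**Step 3: disturbances.** Let $R=\|x_0\|_\infty$ and $m(t)=e^{\kappa t}(\|u\|+t\|d\|_\infty)$. Since $m'\ge\kappa m+\|d\|_\infty$, the function $RY_{f_R}+m$ is a supersolution of the disturbed equation, and it dominates $x$. If $R=0$, use $m$ alone. Together with the symmetric lower bound, this gives
$$
\|x[T]\|_\infty\le\tfrac12\|x_0\|_\infty+m(T),\qquad\|x[t]\|_\infty\le e^{\kappa T}\|x_0\|_\infty+m(T)\quad(t\le T).
$$
Iteration proves the claim for $p=\infty$, with $a=(\ln2)/T$. For other $p$ we argue as in Corollary IV.4, with $\|u\|+t\|d\|_\infty$ in place of $\|u\|$ in (18). ∎

## VI. Sharpness of the results

**Example VI.1 (the dimension).** Let $f=F'$, where
$$
F(s)=-a(s)-s^4\sin^2s,\qquad a(s)=\frac{s^2}{1+s^4}.
$$
By Proposition II.3(ii) and Theorem IV.1, $\Sigma(G)$ is ISS in $L^\infty$ for every $G$ in every dimension $n\ge2$. *For $n=1$ the same equation is 0-GATT on every interval, but it is not ISS in any $L^p$ on any interval.*

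Let $G=(-\ell,\ell)$ and first let $u=0$. The energy $\int(x_z^2/2-F(x))$ is finite for $t>0$, is a strict Lyapunov function, and dominates $\int x_z^2/2$. Hence solutions are bounded and approach the set of equilibria [19]. The positive or negative part of a nonzero equilibrium would give a barrier in a larger interval. By Proposition II.3(ii) there is none, so the system is 0-GATT.

Now let $M$ be a positive multiple of $\pi$. We have $-a'(s)\ge s^{-3}$ for $s\ge2$, and so $f(M)>0$. For $2\le s<M$ we have $|\sin s|\le1\wedge(M-s)$, and therefore
$$
F(M)-F(s)\ge\frac{1\wedge(M-s)}{(s+1)^3}+s^4\sin^2s\ge\Big(\frac{|\sin s|}{(s+1)^3}\Big)^{1/4}\big(s^4\sin^2s\big)^{3/4}.
$$
Let $\omega''+f(\omega)=0$, $\omega(0)=M$, $\omega'(0)=0$. Then $\omega$ decreases to any level $c\in[2,M)$ in the time
$$
T=\int_c^M\frac{ds}{\sqrt{2(F(M)-F(s))}}\le\int_c^\infty s^{-9/8}|\sin s|^{-7/8}\,ds .
$$
The last integral converges. Fix $c$ so large that it is at most $\ell/2$.

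For every multiple $M>c$ of $\pi$, the function $v(z)=\omega\big((|z|-\ell+T)^+\big)$ is of class $C^{1,1}$ and satisfies $v''+f(v)\ge0$ a.e. It equals $c$ at $\pm\ell$ and $M$ on $[-\ell/2,\ell/2]$. The solution with $x_0=v$ and $u\equiv c$ stays above $v$. Since $M$ is arbitrarily large while $c$ is fixed, (2) fails for every $p$.

**Remark VI.2 (homogeneity).** With the same $f$ and $n\ge2$, consider
$$
x_t=\Delta x-(n-1)|z|^{-2}\,z\cdot\nabla x+f(x)
$$
on annuli $\{r_1<|z|<r_2\}$ with $r_1>0$. Radial solutions solve the one-dimensional equation, and every undisturbed solution lies between two undisturbed radial ones. Hence this system is 0-GATT on every such annulus and ISS on none. Thus Theorem IV.1 does not extend to the whole class of nonlinearities $f(z,x,\nabla x)$ considered in [1].

**Example VI.3 (the exceptional value).** Let $G$ be a ball centered at the origin, with first Dirichlet eigenvalue $\lambda_1$ and eigenfunction $0<\phi_1\le1$. Let $f(s)=\lambda_1s-\arctan s$.

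Undisturbed solutions are bounded, by comparison with $x_t=\Delta x+\lambda_1x$. On bounded sets $f(s)/s\le\lambda_1-\eta$ for some $\eta>0$, so they tend to zero.

However, if $\lambda_1c\ge1+\pi/2$, then $c+t\phi_1$ is an unbounded subsolution with boundary value $c$. Thus $\Sigma(G)$ is 0-GATT and not ISS. One can therefore neither take $\Omega=G$ in Theorem IV.1 nor include $\nu=\nu_*$ in Theorem IV.3.

**Example VI.4 (the gain).** Let $-\Delta\psi=1$ in $G$ with $\psi=0$ on $\partial G$, and let $\psi_0=\max\psi$. Given any $c,D>0$, put $b=(D/(2\psi_0))^{1/2}$. Choose an odd $f$ such that
$$
-2D\le F<0\ \text{ on }(0,\infty),\qquad F(c)=-D,\qquad f=b\ \text{ on }[c,c+b\psi_0].
$$
This is possible because $-D+b^2\psi_0<0$.

There are no barriers, and $c+b\psi$ is an equilibrium for the input $c$. Every sup-norm gain therefore satisfies $\gamma(c)\ge c+(D\psi_0/2)^{1/2}$, whereas $\Gamma(c)^2\le c^2+2D$. So the term $W$ cannot be omitted from $\Gamma$, and for these $f$ the gain of Theorem IV.1 is attained at $c$ up to a geometric constant.

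## VII. Conclusions

For $x_t=\Delta x+f(x)$ in dimension $n\ge2$, the constant test inputs of [1] can be replaced by the zero input, at the cost of an arbitrarily small enlargement of the domain. Attractivity alone then gives global existence under all bounded continuous boundary disturbances, and an ISS estimate in the sup-norm whose gain depends on $f$ only through $\Gamma$. The proof relies on rotations, and the statement fails on the line.

Two questions remain open for nonlinearities that are not globally Lipschitz. Our function $\beta$ is not explicit, and we do not know whether it can be bounded in terms of $\Gamma$ and the geometry alone. We also do not know whether Theorem IV.1 extends to in-domain disturbances.
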